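# Hidden States from the CCA Spectrum: A Phase Transition at Decay Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

If two views are independent given a hidden state with $k$ values, then Canonical Correlation Analysis (CCA) finds at most $k$ nonzero canonical values. We study the converse, for population CCA over all square-integrable features. We ask when the canonical values guarantee a finite hidden state given which the views have small maximal correlation. Suppose that $\lambda_i=O(i^{-s})$. If $s\ge 1/2$, finitely many states bring the maximal correlation in every state below any $\rho>0$. For every $s<1/2$ this fails for some pair of views, even with countably many states.

For $0<s<1/2$ we find the exact worst-case residual correlation when the state is a randomized function of one view and an event of arbitrarily small probability may be set aside. It is $\sqrt{1-2s}$. When the state may use both views, nothing needs to be set aside. The worst case is then at most $1-2s$ for $s\le 1/4$, with equality at $s=1/4$. Our bounds on the number of states do not depend on the alphabets. In particular, if $S=\sum_i\lambda_i^2$ is finite, then $(S/\rho)^{O(1/\rho)}$ states suffice for $\rho\le 1/2$, and $S^{\Omega(1/\rho)}$ may be needed. These are existence results, and we do not give an efficient algorithm.

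## 1 Introduction

Foster et al. [2009] justify CCA as a method of dimensionality reduction in two ways. The first assumes a hidden state $H$ that makes the views $X^{(1)}$ and $X^{(2)}$ uncorrelated. The number of nonzero canonical values is then at most the dimension of $H$. The second assumes that the views are redundant for predicting a target $Y$. The reduced dimension is then controlled by $\sum_i\lambda_i^\alpha$, for any power $\alpha$ that makes this sum finite.

The second argument does not mention a hidden state. Nevertheless, their Section 7.2.5 suggests that one lies behind the decay of the $\lambda_i$: CCA should help only if a small, predictive hidden state removes some of the correlation between the views. They also point out that the hidden state assumption cannot be examined directly. The canonical values, on the other hand, depend only on the unlabeled distribution. This raises the question that we study:

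*How fast must the canonical values decay to force a hidden state to exist?*

Exact conditional independence is too much to ask, because nonnegative matrices of rank three can have arbitrarily large nonnegative rank [Fiorini et al., 2012]. We therefore ask that, within each state, every feature of one view have correlation at most $\rho$ with every feature of the other. We call $\rho$ the residual correlation.

The table gives the residual correlation that finite hidden states can approach, in the worst case over all pairs of views with $\lambda_i=O(i^{-s})$. Corollary 6 is the formal statement.

| Decay exponent | State computed from one view (a rare event is set aside) | State computed from both views |
|---|---|---|
| $s\ge 1/2$ | $0$ | $0$ |
| $1/4<s<1/2$ | $\sqrt{1-2s}$ | positive, at most $\min\Big\{\frac12,\sqrt{\frac{1-2s}{1+2s}}\Big\}$ |
| $s=1/4$ | $1/\sqrt2$ | $1/2$ |
| $0<s<1/4$ | $\sqrt{1-2s}$ | between $1/2$ and $1-2s$ |

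So the choice of $\alpha$ matters. Finiteness of $\sum_i\lambda_i^\alpha$ guarantees finite hidden states with arbitrarily small residual correlation if and only if $\alpha\le2$. For larger $\alpha$, it guarantees a residual correlation bounded away from one in terms of $\alpha$ alone. In that range there are views with summable spectrum whose dependence no discrete hidden state can remove.

The constructions have a common outline:

1. Use the CCA spectrum to delete a small part of the distribution, so that the rest obeys an entropy inequality with a bounded additive error.
2. Maximize the violation of this inequality, with a small reward for mass. The maximizer has small maximal correlation and becomes one state.
3. Subtract this state and repeat. At the end, set the remainder aside or distribute it among the existing states.

**Construction 1:** Hidden States from Canonical Values

### 1.1 Related Work

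Conditional independence of views underlies Blum and Mitchell [1998] and Ando and Zhang [2007], and an approximate version underlies Lee et al. [2021]. Spectral conditions take its place in Kakade and Foster [2007] and HaoChen et al. [2021], and Tosh et al. [2021] work under redundancy. Deriving a spectral condition from a hidden state is standard; see Foster et al. [2009] and, for Markov chains, Koehler et al. [2024]. We go in the opposite direction.

Wyner [1975] measured the information in a variable that makes two views exactly independent. Yu et al. [2016] relaxed independence to a bound on the conditional maximal correlation, a quantity introduced by Beigi and Gohari [2015]. Their criterion is the one used here, and theirs is the closest earlier formulation. Yu and Tan [2022] survey common information, and Karakasis and Saad [2026] discuss its links to CCA. We are not aware of an earlier theorem that determines which rates of spectral decay allow this criterion to be met with finitely many states.

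Two other decomposition theorems are related. Oveis Gharan and Trevisan [2014] partition a graph whose $k$-th Laplacian eigenvalue is $\gamma$ into fewer than $k$ parts of inner conductance $\Omega(\gamma/k^2)$. Such a bound separates the correlation in each part from one, but does not make it small. Austin [2018] uses entropy to decompose measures of small dual total correlation into pieces that are close to products in a transportation metric.

Several of our tools are borrowed. Extracting a quasirandom piece of a dense graph by increasing its density is classical, and an exponent analogous to our $1/\rho$ appears in Peng et al. [2002]. The relation between maximal correlation, hypercontractivity and entropy contraction goes back to Ahlswede and Gács [1976]; see also Anantharam et al. [2013]. Lemma 9 is a robust form of that relation. Lemma 11 is an interpolation inequality in the style of Nash [1958], and Lemma 12 uses the duality of Carlen and Cordero-Erausquin [2009]. The proof of Theorem 5 uses radial isotropic position in the manner of Forster [2002].

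## 2 CCA and Hidden States

Let $P$ be the joint law of $(X^{(1)},X^{(2)})$ on a product of standard Borel spaces, with marginals $\pi_1$ and $\pi_2$. We write $(x,y)$ for a value of the pair. The target $Y$ appears only in Section 5. Logarithms are natural.

### 2.1 Canonical Values

We allow every square-integrable feature of each view. The *canonical values* $1=\lambda_1\ge\lambda_2\ge\dots$ are the singular values of the operator $f\mapsto\mathbb E[f(X^{(1)})\mid X^{(2)}]$ from $L^2(\pi_1)$ to $L^2(\pi_2)$. For discrete views encoded as indicator vectors, these are the uncentered canonical values of Foster et al. [2009].

**Assumption 1.** (Spectral Decay) *The operator above is compact, and for some $\alpha\ge2$ and $S<\infty$,*

$$\sum_i\lambda_i^\alpha\le S .$$

Note that $S\ge1$. The assumption implies $\lambda_i=O(i^{-1/\alpha})$. Conversely, $\lambda_i=O(i^{-s})$ implies it for every $\alpha\ge2$ with $\alpha>1/s$.

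### 2.2 Residual Correlation

For a nonzero finite measure $Q$ on pairs, let $\rho_{\max}(Q)$ be the supremum of the centered correlation between $f(x)$ and $g(y)$, after $Q$ is normalized to be a probability measure. It is zero if either marginal is a point mass. Equivalently, it is the second canonical value of $Q$. It vanishes exactly when the views are independent under $Q$.

**Definition** A *hidden state* $H$ is specified by countably many functions $w_h(x,y)\ge0$ with $\sum_hw_h=1$, where $w_h(x,y)$ is the probability that $H=h$ given the views. It is *computed from the first view* if each $w_h$ depends only on $x$. A state $h$ of positive probability has *residual correlation* $\rho_{\max}(w_hP)$.

States of probability zero are ignored throughout.

If $H$ has $m$ states, each with residual correlation at most $\rho$, then $\lambda_{m+1}\le\rho$. Indeed, if $f$ satisfies the $m$ linear constraints $\mathbb E[f(X^{(1)})\mid H=h]=0$, then conditioning on $H$ gives $\mathbb E[f(X^{(1)})g(X^{(2)})]\le\rho\|f\|\|g\|$ for all $g$. The next two sections concern the converse.

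## 3 Hidden States Computed from One View

A state computed from one view is a soft clustering of that view. Like a CCA projection, it can be evaluated when the other view is missing. The proofs for this section and the next are in Section 6.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\sqrt{1-2/\alpha}<\rho<1$ and $0<\delta<1$. There is a hidden state $H\in\{0,1,\dots,m\}$, computed from the first view, such that:*

1. *$\Pr(H=0)\le\delta$.*
2. *Every state $h\ge1$ has residual correlation at most $\rho$.*
3. *$m\le(2S/\delta)^C$, where $C$ depends only on $\alpha$ and $\rho$.*

The size of $S$ affects only the number of states. The residual correlation that can be guaranteed depends on $\alpha$ alone.

### 3.1 Example: Random Projections

Let $1\le c\le d-2$, and let $X^{(1)}$ be uniform on the unit sphere of $\mathbb R^d$. Draw an independent, uniformly distributed subspace $E$ of dimension $c$, and let $X^{(2)}=(E,\Pi_EX^{(1)})$. One may think of the second view as a picture of the first, taken from a random known angle.

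**Theorem 3.** *In this model $\lambda_i=O(i^{-s})$, where $1-2s=c/(d-1)$. For any hidden state computed from the first view, every state has residual correlation at least $\sqrt{c/d}$.*

*Consequently, for every $\alpha>2$ and $0\le\rho<\sqrt{1-2/\alpha}$, there are views satisfying Assumption 1 for which every state computed from the first view has residual correlation greater than $\rho$.*

Thus the threshold in Theorem 2 is exact for every $\alpha$.

## 4 Hidden States Computed from Both Views

Using both views removes the exceptional state and improves the threshold. Define

$$\rho_\alpha=\begin{cases}\min\Big\{\dfrac12,\sqrt{\dfrac{\alpha-2}{\alpha+2}}\Big\}&\text{if }2\le\alpha<4,\\[2mm] 1-\dfrac2\alpha&\text{if }\alpha\ge4.\end{cases}$$

**Theorem 4.** *Suppose that Assumption 1 holds and that $\rho_\alpha<\rho<1$. There is a hidden state with at most $(2S)^C$ states, all of which have residual correlation at most $\rho$. Here $C$ depends only on $\alpha$ and $\rho$.*

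### 4.1 Example: Orthogonal Vectors

Let $n\ge3$, and let $(X^{(1)},X^{(2)})$ be a uniformly random pair of orthogonal unit vectors in $\mathbb R^n$.

**Theorem 5.** *In this model $\lambda_2=1/(n-1)$ and $\lambda_i=O(i^{-s})$, where $1-2s=1/(n-1)$. For any hidden state, every state has residual correlation at least $1/(n-1)$.*

Here, conditioning on a discrete variable cannot reduce the maximal correlation at all, although the decay exponent tends to $1/2$ as $n$ grows.

We can now state the table of Section 1 precisely. For a given $P$, let $r_1(P)$ be the infimum of those $\rho$ such that, for every $\delta>0$, a finite hidden state computed from the first view satisfies statements 1 and 2 of Theorem 2. Let $r_2(P)$ be the infimum, over finite hidden states, of the largest residual correlation. Let $r_1^*(s)$ and $r_2^*(s)$ be the suprema of these quantities over all $P$ with $\lambda_i=O(i^{-s})$.

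**Corollary 6.** *For every $s>0$, we have $r_1^*(s)=\sqrt{\max\{1-2s,0\}}$. We have $r_2^*(s)=0$ if and only if $s\ge1/2$. If $n\ge3$ and $s\le\frac{n-2}{2(n-1)}$, then*

$$\frac1{n-1}\le r_2^*(s)\le\rho_{1/s}.$$

*In particular, $r_2^*(1/4)=1/2$.*

*Proof.* For the upper bounds, apply Theorems 2 and 4 and let $\alpha$ decrease to $\max\{1/s,2\}$. Both thresholds are continuous in $\alpha$. The lower bounds are Theorems 3 and 5. □

### 4.2 The Number of States

When $\alpha=2$, the exponent in Theorem 4 can be determined up to a constant factor. This case covers every distribution with at most $k$ nonzero canonical values, with $S=k$.

**Theorem 7.** *Let $0<\rho\le1/2$, and consider hidden states in which every state has residual correlation at most $\rho$.*

1. *If $\sum_i\lambda_i^2\le S$, then $(9S/\rho)^{72/\rho}$ states suffice.*
2. *For arbitrarily large $S$, there are views with $\sum_i\lambda_i^2=S$ that need at least $S^{1/(8\rho)}$ states.*
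3. *For arbitrarily large $k$, there are views with at most $k$ nonzero canonical values that need at least $k^{1/(64\rho\log(1/\rho))}$ states.*

## 5 Prediction Under Redundancy

The states above are built without labels. They are nevertheless predictive of every redundant target. Write $f_\ell=\mathbb E[Y\mid X^{(\ell)}]$. Lemma 9 of Foster et al. [2009] shows that $\epsilon$-redundancy implies

$$\mathbb E(f_1-f_2)^2\le4\epsilon\,\mathbb E[Y^2].\tag{1}$$

**Corollary 8.** *Let $H$ be the hidden state of Theorem 4 or of Theorem 7, statement 1. For every square-integrable $Y$ satisfying (1), there are numbers $\beta_h$ such that*

$$\mathbb E(f_1-\beta_H)^2+\mathbb E(f_2-\beta_H)^2\le\frac{4\epsilon}{1-\rho}\,\mathbb E[Y^2].$$

*The same quantity bounds the excess square loss, relative to $f_\ell$, of the linear predictor $\sum_h\beta_h\Pr(H=h\mid X^{(\ell)})$.*

*Proof.* In state $h$, let $v_1,v_2$ be the variances of $f_1,f_2$. Let $\Delta$ be the difference of their means and $\beta_h$ the average of their means. Then

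$$\mathbb E[(f_1-f_2)^2\mid h]\ge(1-\rho)(v_1+v_2)+\Delta^2,\qquad\sum_\ell\mathbb E[(f_\ell-\beta_h)^2\mid h]=v_1+v_2+\Delta^2/2 .$$

Averaging over $h$ gives the first claim. The second follows by conditioning on $X^{(\ell)}$ and applying Jensen's inequality. □

## 6 Proofs

It suffices to prove the upper bounds for finite alphabets. To see this, take increasing finite partitions that generate the $\sigma$-field of each view. Passing to a partition compresses the conditional expectation operator, so Assumption 1 is preserved. The finite case then gives weights $w_h^{(j)}$ for the $j$-th pair of partitions, with a number of states bounded independently of $j$.

Pass to weak limits $w_h$ in $L^2(P)$ along a subsequence. The limits are nonnegative and sum to one. Dependence on $x$ alone and the bound on $\Pr(H=0)$ are also preserved. For $f$ and $g$ measurable with respect to fixed partitions, the inequality $\operatorname{cov}(f,g)^2\le\rho^2\operatorname{var}(f)\operatorname{var}(g)$ passes to every limiting state of positive probability. Such functions are dense in the $L^2$ spaces of that state, which proves the reduction.

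So the alphabets are finite in the proofs of the upper bounds, and all symbols have positive probability. We write $|R|$ for the total mass of a measure $R$, and $R(f\otimes g)=\sum_{x,y}R(x,y)f(x)g(y)$. For a probability measure $Q$, put $D(Q\|R)=\sum Q\log(Q/R)$. Jensen's inequality gives $D(Q\|R)\ge-\log|R|$. We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy.

The *normalized matrix* of $R$ with respect to measures $\mu,\nu$ has entries $R(x,y)/\sqrt{\mu(x)\nu(y)}$. For $P$ with respect to $\pi_1,\pi_2$, its singular values are the $\lambda_i$.

### 6.1 Proof of Theorem 2

It is well known that $I(U;O)\le\theta I(U;Z)$ for all $U$ generated from $Z$ forces the squared maximal correlation of $(Z,O)$ to be at most $\theta$. We need a version that tolerates an error proportional to $\operatorname{Ent}(U)$, uniformly over all alphabets.

**Lemma 9.** *For every $0<\xi\le1$ there is $\kappa>0$ with the following property. Let $Z,O$ take finitely many values, and let $0\le\theta\le1$. Suppose that every binary $U$ that is independent of $O$ given $Z$ satisfies*

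$$I(U;O)\le\theta I(U;Z)+\kappa\operatorname{Ent}(U).\tag{2}$$

*Then the squared maximal correlation of $(Z,O)$ is at most $\theta+\xi$.*

*Proof.* Put $\varepsilon=\xi/11$ and $Ku=\mathbb E[u(Z)\mid O]$. All norms are $L^2$ norms. We take $\kappa\le\varepsilon$ and impose one further upper bound on it in Step 4.

*Step 1: bounded functions.* Let $\mathbb Eu=0$ and $|u|\le N$. Let $U=\pm1$ with probabilities $(1\pm tu(Z))/2$, where $t=\kappa^{1/4}/N$. Then $I(U;Z)=\mathbb E\psi(tu)$ and $I(U;O)=\mathbb E\psi(tKu)$, where

$$\psi(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big].$$

On $[-1,1]$ we have $z^2/2\le\psi(z)\le z^2/2+z^4$. So (2) gives

$$\|Ku\|^2\le\theta\|u\|^2+4N^2\sqrt\kappa.\tag{3}$$

*Step 2: functions with small support and comparable values.* Put $J=e^{1/\varepsilon}$ and $\tau=\varepsilon/J^2$. Suppose that $v\ne0$ takes values in $\{0\}\cup[1/J,1]$, and that its support has probability at most $\beta$. Let $U=1$ with probability $v(Z)^2$. Put $g=K(v^2)$ and $b=\|v\|^2\le\beta$.

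The relative entropy between Bernoulli distributions with means $g$ and $b$ is nonnegative and is at least $g\log(g/(eb))$. Also, $I(U;Z)\le\operatorname{Ent}(U)\le b\log(e/b)$. Hence (2) gives

$$\mathbb E[g\,1_{g\ge\tau}]\,\log\frac{\tau}{eb}\le(\theta+\varepsilon)\,b\log\frac eb .$$

The ratio of the two logarithms tends to one as $b\to0$. We can therefore fix $\beta>0$, depending only on $\varepsilon$, so that $\mathbb E[g1_{g\ge\tau}]\le(\theta+2\varepsilon)b$.

We have $(Kv)^2\le g$ everywhere. Since $v\le Jv^2$, we also have $(Kv)^2\le J^2g^2\le\varepsilon g$ where $g<\tau$. Thus

$$\|Kv\|^2\le(\theta+3\varepsilon)\|v\|^2 .\tag{4}$$

*Step 3: all functions with small support.* Let $v\ge0$ have support of probability at most $\beta$. Put $L=1/\varepsilon$ and $v_t=v\,1\{e^t\le v<e^{t+L}\}$. By rescaling, (4) holds for each $v_t$. Moreover, $\int\|v_t\|^2dt=L\|v\|^2$.

The inequality $|\log r|\le(r+1/r)/2$ shows that, for any $z,z'$,

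$$\int v_t(z)v_t(z')\,dt\ge Lv(z)v(z')-\tfrac12\big(v(z)^2+v(z')^2\big).$$

Average this over two conditionally independent copies of $Z$ given $O$. We obtain $\int\|Kv_t\|^2dt\ge L\|Kv\|^2-\|v\|^2$, and hence

$$\|Kv\|^2\le(\theta+4\varepsilon)\|v\|^2.\tag{5}$$

Since $|Kv|\le K|v|$, this also holds for signed $v$.

*Step 4: arbitrary functions.* Let $\mathbb Eu=0$ and $\|u\|=1$. Put $N_0=\max\{1/\varepsilon,\beta^{-1/2}\}$. For some $N=N_0^j$ with $1\le j\le\lceil\varepsilon^{-2}\rceil$, the function $u\,1\{N<|u|\le NN_0\}$ has norm at most $\varepsilon$. Define

$$u_1=u\,1\{|u|\le N\},\qquad u_2=u\,1\{|u|>NN_0\}.$$

Choose $\kappa$ so that $16N^2\sqrt\kappa\le\varepsilon$ for all the possible values of $N$.

We have $|\mathbb Eu_1|\le1/N\le\varepsilon$, so (3) applied to $u_1-\mathbb Eu_1$ gives $\|Ku_1\|^2\le\theta\|u_1\|^2+2\varepsilon$. By Chebyshev's inequality, (5) applies to $u_2$. Finally,

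$$|\langle Ku_1,Ku_2\rangle|\le N\,\mathbb E|u_2|\le1/N_0\le\varepsilon .$$

Therefore $\|K(u_1+u_2)\|^2\le\theta+8\varepsilon$. Since $K$ is a contraction and $\|u-u_1-u_2\|\le\varepsilon$, we conclude that $\|Ku\|^2\le\theta+11\varepsilon$. □

The next lemma produces one state.

**Lemma 10.** *Let $T$ be a channel between finite sets. Let $R\ne0$ be a measure on its inputs and $\nu$ a measure on its outputs, both of mass at most one. Let $0\le\theta\le1$, and suppose that every probability measure $Q\ll R$ satisfies*

$$\Phi(Q):=D(QT\|\nu)-\theta D(Q\|R)\le B .$$

*Let $\xi,\kappa$ be as in Lemma 9. Then there is a measure $R'\le R$ with*

$$|R'|\ge|R|\,\big(|R|e^{-B}\big)^{1/\kappa}$$

*such that, when the input has law $R'/|R'|$, the squared maximal correlation of input and output is at most $\theta+\xi$.*

*Proof.* Among nonzero measures $R'\le R$, maximize

$$\Phi(R'/|R'|)+\kappa\log|R'|.$$

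The maximum exists because $\Phi$ is continuous and bounded, while the second term tends to $-\infty$ as $|R'|\to0$. Since $\Phi(R/|R|)\ge\theta\log|R|\ge\log|R|$, comparison with $R$ gives the bound on $|R'|$.

Let $Z$ have law $Q=R'/|R'|$, and let $O$ be the output. A binary $U$ generated from $Z$ splits $R'$ into two feasible measures, with masses $\Pr(U=u)|R'|$. Average their objective values with weights $\Pr(U=u)$. By the chain rule, this average is

$$\Phi(Q)+\kappa\log|R'|+I(U;O)-\theta I(U;Z)-\kappa\operatorname{Ent}(U).$$

Maximality gives (2), and Lemma 9 applies. □

Two more lemmas derive the hypothesis of Lemma 10 from the spectrum.

**Lemma 11.** *Let $\alpha\ge2$. Suppose that the normalized matrix of a measure $P'$ with respect to $\mu,\nu$ has singular values $\sigma_i$ with $\sum_i\sigma_i^\alpha\le S$. For every $M>0$ there is a set $G$ with $\mu(G^c)\le S/M$ such that, for all $0\le f\le1_G$ and all sets $B$,*

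$$P'(f\otimes1_B)\le M^{1/\alpha}\Big(\int f\,d\mu\Big)^{1/2+1/\alpha}\nu(B)^{1/2}.$$

*Proof.* Define $K:L^2(\mu)\to L^2(\nu)$ by $\langle Kf,g\rangle=P'(f\otimes g)$, and let $\phi_i\in L^2(\mu)$ be its orthonormal singular functions. Put $\omega=\sum_i\sigma_i^\alpha\phi_i^2$ and $G=\{\omega\le M\}$. Markov's inequality gives $\mu(G^c)\le S/M$.

By Minkowski's inequality,

$$\Big(\sum_i\sigma_i^\alpha\langle f,\phi_i\rangle^2\Big)^{1/2}\le\int f\sqrt\omega\,d\mu\le\sqrt M\,\|f\|_1 .$$

Hölder's inequality then gives

$$\|Kf\|_2^2=\sum_i\sigma_i^2\langle f,\phi_i\rangle^2\le\big(M\|f\|_1^2\big)^{2/\alpha}\big(\|f\|_2^2\big)^{1-2/\alpha}.$$

Now use $\|f\|_2^2\le\|f\|_1$ and the Cauchy–Schwarz inequality. □

**Lemma 12.** *Let $|\mu|,|\nu|\le1$, and suppose that*

$$R(A\times B)\le M\mu(A)^a\nu(B)^b\quad\text{for all }A,B.\tag{6}$$

*Let $0<a'<a$ and $0<b'<b$. Then every probability measure $Q\ll R$, with marginals $Q_1,Q_2$, satisfies*

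$$a'D(Q_1\|\mu)+b'D(Q_2\|\nu)\le D(Q\|R)+\log\frac{Mab}{(a-a')(b-b')}.$$

*Proof.* Let $f=(dQ_1/d\mu)^{a'}$ and $g=(dQ_2/d\nu)^{b'}$. Markov's inequality gives $\mu(f>t)\le\min\{1,t^{-1/a'}\}$, so

$$\int_0^\infty\mu(f>t)^a\,dt\le\frac a{a-a'}.$$

The same argument applies to $g$. Integrating (6) over the level sets of $f$ and $g$ bounds $R(f\otimes g)$ by $Mab/((a-a')(b-b'))$. By Jensen's inequality, $\mathbb E_Q\log(fg)\le D(Q\|R)+\log R(f\otimes g)$, which is the claim. □

*Proof of Theorem 2.* Apply Lemma 11 to $P$ with $M=2S/\delta$, so that $\pi_1(G^c)\le\delta/2$. Put $a=1/2+1/\alpha$ and $b=1/2$. Since $(1-a)/b=1-2/\alpha$, we can fix $a'<a$, $b'<b$ and $\xi>0$ such that $\theta=(1-a')/b'$ satisfies $\theta+\xi\le\rho^2$.

We maintain an unassigned weight $r(x)$, initially $1_G(x)$. Suppose that $\mu=r\pi_1$ has mass greater than $\delta/2$. Taking $f=r1_A$ in Lemma 11 shows that $rP$ satisfies (6) with respect to $\mu$ and $\pi_2$, with constant $M^{1/\alpha}$.

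Let $T(y\mid x)=P(y\mid x)$. For a joint law $Q(x,y)=Q_1(x)T(y\mid x)$, we have $D(Q\|rP)=D(Q_1\|\mu)$. So Lemma 12 gives

$$D(Q_1T\|\pi_2)\le\theta D(Q_1\|\mu)+C_1\log M,$$

where $C_1$ depends only on $\alpha$ and $\rho$. We have used $M\ge2$ to absorb the constant term.

Lemma 10 now gives a weight $w\le r$ with $\rho_{\max}(wP)\le\rho$. Since $|\mu|\ge1/M$, it also gives $|w\pi_1|\ge M^{-C}$. Make $w$ a state and replace $r$ by $r-w$.

After at most $M^C$ steps, $|r\pi_1|\le\delta/2$. Assign the remaining weight $r+1_{G^c}$ to state $0$. □

### 6.2 Proof of Theorem 3

We use standard facts about spherical harmonics [Groemer, 1996]. The spaces $\mathcal H_\ell$ of harmonics of degree $\ell$ on the unit sphere of $\mathbb R^d$ form an orthogonal decomposition of $L^2$. Each is irreducible under the orthogonal group and has dimension $\Theta(\ell^{d-2})$.

Let $K$ be the conditional expectation operator, and for fixed $E$ let $K_Ef=\mathbb E[f(X^{(1)})\mid\Pi_EX^{(1)}]$. Then $K^*K$ is the average of $K_E$ over $E$. The projection $K_E$ averages over the orthogonal group of $E^\perp$, so it preserves each $\mathcal H_\ell$.

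On polynomials of degree at most $\ell$, the range of $K_E$ consists of the polynomials of degree at most $\ell$ in the $c$ coordinates of $\Pi_EX^{(1)}$. Its rank on $\mathcal H_\ell$ is therefore $\binom{\ell+c-1}{c-1}$. By irreducibility, $K^*K$ is a scalar on $\mathcal H_\ell$. Taking traces shows that this scalar is

$$\binom{\ell+c-1}{c-1}\Big/\dim\mathcal H_\ell=O\big(\ell^{-(d-1-c)}\big).$$

The harmonics of degree at most $\ell$ have total dimension $O(\ell^{d-1})$. Hence $\lambda_i^2=O(i^{-(d-1-c)/(d-1)})$, as claimed.

Now condition on a state computed from the first view. The subspace $E$ is still independent of $X^{(1)}$. The law of $X^{(1)}$ has a density on the sphere, so its covariance $\Sigma$ is nonsingular. Let $Z=\Sigma^{-1/2}(X^{(1)}-\mathbb EX^{(1)})$.

The second view determines the projection of $Z$ onto the $c$-dimensional subspace $\Sigma^{1/2}E$. This projection has expected squared length $c$. Hence

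$$\sum_{j=1}^d\operatorname{var}\big(\mathbb E[Z_j\mid X^{(2)}]\big)\ge c .$$

Each $Z_j$ has variance one, so the squared maximal correlation is at least $c/d$.

For the last assertion, choose $c$ and $d$ with $\rho^2<c/d<c/(d-1)<1-2/\alpha$. Then $s>1/\alpha$, so Assumption 1 holds. □

### 6.3 Proof of Theorem 4

The first lemma limits the number of large pieces into which a distribution can be divided.

**Lemma 13.** *Let $\alpha\ge4$. Let $F,F_1,\dots,F_m$ be entrywise nonnegative matrices with $\sum_hF_h\le F$ entrywise. If every $F_h$ has operator norm at least $\sigma$, then*

$$m\sigma^\alpha\le\sum_i\sigma_i(F)^\alpha .$$

*Proof.* By the Perron–Frobenius theorem, there are nonnegative unit vectors $u_h$ with $F_hF_h^\top\succeq\sigma^2u_hu_h^\top$. The matrix $W=\sum_hu_hu_h^\top$ is both entrywise nonnegative and positive semidefinite. Using these two properties in turn,

$$\langle FF^\top,W\rangle\ge\sum_h\langle F_hF_h^\top,W\rangle\ge\sigma^2\|W\|_2^2 .$$

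Here $\|\cdot\|_q$ denotes the Schatten norm. Put $q=\alpha/2\ge2$. Since $W$ has rank at most $m$, Hölder's inequality bounds the left side by $\|FF^\top\|_q\,m^{1/2-1/q}\|W\|_2$. Finally $\|W\|_2^2\ge m$, so $\|FF^\top\|_q\ge\sigma^2m^{1/q}$. □

The second lemma disposes of a remainder without adding states. Some symbols may have all of their mass in this remainder.

**Lemma 14.** *Suppose that $P=Q_1+\dots+Q_m+R$, where each $Q_h$ is nonzero and $\rho_{\max}(Q_h)\le\rho_0$. Suppose also that, for some $\eta<1/2$,*

$$R(A\times B)\le\eta\,\big(\pi_1(A)+\pi_2(B)\big)\quad\text{for all }A,B.\tag{7}$$

*Then there is a hidden state with $m$ states, each with residual correlation at most $\rho_0+3\sqrt\eta$.*

*Proof.* Regard $R$ as a weighted bipartite graph on the two alphabets, and write $\pi(v)$ for the marginal probability of a vertex $v$. By (7), every nonempty induced subgraph has a vertex $v$ of weighted degree at most $2\eta\pi(v)$. Deleting such vertices one at a time orders the vertices. Say that an edge of $R$ is *owned* by its earlier endpoint. Each vertex $v$ then owns mass at most $2\eta\pi(v)$.

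Assign $Q_h$ to state $h$, and process the vertices in order. When $v$ is reached, all the mass at $v$ that it does not own has already been assigned. This mass is positive. Split each edge owned by $v$ among the states in the same proportions as this assigned mass.

Let $P_h$ be the resulting measure for state $h$, so that $\sum_hP_h=P$. Within each $P_h$, a vertex owns at most a fraction $2\eta$ of its marginal mass.

Take norms with respect to the marginals of $P_h$. By the Cauchy–Schwarz inequality, the edges owned by the first view contribute at most $\sqrt{2\eta}\,\|f\|\|g\|$ to $|P_h(f\otimes g)|$. The same holds for the second view. If $Q_h(f\otimes1)=0$, then $|Q_h(f\otimes g)|\le\rho_0\|f\|\|g\|$, because $Q_h\le P_h$.

Thus $|P_h(f\otimes g)|\le(\rho_0+3\sqrt\eta)\|f\|\|g\|$ for all $g$ and all $f$ in a subspace of codimension one. The min-max principle gives the same bound for the second canonical value of $P_h$. □

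For nonempty sets $A,B$, put

$$t=\pi_1(A)+\pi_2(B),\qquad\mu=\pi_1|_A/t,\qquad\nu=\pi_2|_B/t,\qquad P'=P|_{A\times B}/t.$$

We call $(R,\mu,\nu)$ an *$\eta$-window* if $0\le R\le P'$ and $|R|>\eta$. The measures $R,\mu,\nu$ have mass at most one, and the marginals of $R$ are at most $\mu$ and $\nu$. The normalized matrix of $P'$ with respect to $\mu,\nu$ is a submatrix of that of $P$, so its singular values are at most the $\lambda_i$.

**Lemma 15.** *Suppose that Assumption 1 holds and that $\eta<1/2$. Suppose that every $\eta$-window contains a measure $Q\le R$ with $|Q|\ge\varepsilon>0$ and $\rho_{\max}(Q)\le\rho_0$. Then there is a hidden state with at most $S\varepsilon^{-\max\{\alpha,4\}}$ states, each with residual correlation at most $\rho_0+3\sqrt\eta$.*

*Proof.* Begin with remainder $P$. Whenever the remainder violates (7) on some $A\times B$, its restriction to $A\times B$, divided by $t$, gives an $\eta$-window. Subtract the corresponding piece $tQ$ from the remainder.

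With respect to $\pi_1,\pi_2$, the normalized matrix of this piece has operator norm at least $t\varepsilon/\sqrt{\pi_1(A)\pi_2(B)}\ge\varepsilon$. Since $\lambda_i\le1$, Lemma 13 with exponent $\max\{\alpha,4\}$ bounds the number of steps as stated. When the process stops, apply Lemma 14. □

*Proof of Theorem 4.* It is enough to prove the theorem with two thresholds in place of $\rho_\alpha$:

- (i) $\sqrt{(\alpha-2)/(\alpha+2)}$, for any $\alpha\ge2$;
- (ii) $1-2/\alpha$, for $\alpha\ge4$.

Indeed, for $\alpha<4$ the threshold $1/2$ follows from (ii), because $\sum_i\lambda_i^4\le S$.

Fix $\rho_0$ strictly between the threshold and $\rho$, and put $\eta=(\rho-\rho_0)^2/9$. All constants below depend only on $\alpha$ and $\rho$. Let $(R,\mu,\nu)$ be an $\eta$-window. We first find $R_0\le R$ with $|R_0|\ge\eta/2$ that satisfies (6) with $M=O(S)$, and with exponents $a,b\le1$ such that

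$$a+b>1,\qquad\frac{(1-a)(1-b)}{ab}<\rho_0^2.\tag{8}$$

In case (i), apply Lemma 11 to $P'$ with $M=2S/\eta$, and delete from $R$ the rows outside $G$. This removes mass at most $\eta/2$. The rest satisfies (6) with $a=1/2+1/\alpha$ and $b=1/2$. The ratio in (8) is then $(\alpha-2)/(\alpha+2)$.

In case (ii), fix $\alpha_1>\alpha$ with $1-2/\alpha_1<\rho_0$, and put

$$a=b=\frac{\alpha_1}{2(\alpha_1-1)},\qquad M=\frac{2S\alpha_1}{\eta(\alpha_1-\alpha)}.$$

The ratio in (8) is $(1-2/\alpha_1)^2$. As long as some rectangle violates (6), delete all the remaining mass in that rectangle. This process stops because the alphabets are finite.

Suppose that step $j$ deletes mass $m_j$ from $A_j\times B_j$, and put $\sigma_j=m_j/\sqrt{\mu(A_j)\nu(B_j)}$. The violation of (6) implies $\sigma_j^{\alpha_1}\ge Mm_j$. The normalized matrix of the deleted piece has operator norm between $\sigma_j$ and $1$. By Lemma 13, at most $S\sigma^{-\alpha}$ of the $\sigma_j$ are at least $\sigma$. Hence

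$$\sum_jm_j\le\frac1M\sum_j\sigma_j^{\alpha_1}\le\frac1M\int_0^1\alpha_1\sigma^{\alpha_1-1}S\sigma^{-\alpha}\,d\sigma=\frac\eta2 .$$

This gives $R_0$ in both cases.

Next choose $a'<a$, $b'<b$ and $0<\xi\le1$ so that (8) still holds for

$$a''=\frac{a'}{1+2\xi},\qquad b''=\frac{b'}{1+2\xi}.$$

Put $\theta=1/(a'+b')<1$. Consider the channel $T$ that maps $(x,y)$ to $(1,x)$ with probability $\theta a'$ and to $(2,y)$ with probability $\theta b'$. Let $\bar\nu$ be the measure on its outputs with parts $\theta a'\mu$ and $\theta b'\nu$. By Lemma 12,

$$D(QT\|\bar\nu)=\theta\big(a'D(Q_1\|\mu)+b'D(Q_2\|\nu)\big)\le\theta D(Q\|R_0)+C_1\log(2S)$$

for all probability measures $Q\ll R_0$.

Lemma 10 now gives a measure $Q\le R_0$ of mass at least $(2S)^{-C_2}$. After $Q$ is normalized, every function $u(x,y)$ satisfies

$$a''\operatorname{var}\big(\mathbb E[u\mid x]\big)+b''\operatorname{var}\big(\mathbb E[u\mid y]\big)\le\operatorname{var}(u).\tag{9}$$

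Here we have used $1/\theta\le2$.

Let $f(x)$ and $g(y)$ have mean zero, variance one and correlation $r$ under this law. By (9), the operator $u\mapsto a''\langle u,f\rangle f+b''\langle u,g\rangle g$ has norm at most one. Its nonzero eigenvalues are those of

$$\begin{pmatrix}a''&r\sqrt{a''b''}\\r\sqrt{a''b''}&b''\end{pmatrix}.$$

Therefore $r^2a''b''\le(1-a'')(1-b'')$, and so $\rho_{\max}(Q)\le\rho_0$. Lemma 15 completes the proof. □

### 6.4 Proof of Theorem 5

The conditional expectation operator is the spherical Radon transform. It vanishes on harmonics of odd degree. On harmonics of degree $2\ell$, it is multiplication by

$$(-1)^\ell\prod_{j=1}^\ell\frac{2j-1}{2j+n-3}=O\big(\ell^{-(n-2)/2}\big);$$

see Groemer [1996]. Counting dimensions as in Section 6.2 gives $\lambda_i=O(i^{-(n-2)/(2(n-1))})$. The case $\ell=1$ gives $\lambda_2=1/(n-1)$.

We use the following known fact [Tyler, 1987; Böröczky et al., 2015]. If a random unit vector $X\in\mathbb R^n$ lies in each proper subspace with probability zero, then there is an invertible matrix $A$ such that $u=AX/\|AX\|$ satisfies $\mathbb E[uu^\top]=I/n$.

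Condition on any state. The law of $X^{(1)}$ still has a density on the sphere, so the fact applies. Define

$$u=\frac{AX^{(1)}}{\|AX^{(1)}\|},\qquad v=\frac{A^{-\top}X^{(2)}}{\|A^{-\top}X^{(2)}\|},\qquad U=uu^\top-\frac In,\qquad V=vv^\top-\frac In .$$

The vectors $u$ and $v$ are orthogonal. Hence $\langle U,V\rangle=-1/n$, and both matrices have squared Frobenius norm $1-1/n$. Also $\mathbb EU=0$. If the state has residual correlation $\rho$, then

$$\frac1n=\Big|\sum_{i,j}\operatorname{cov}(U_{ij},V_{ij})\Big|\le\rho\sum_{i,j}\sqrt{\mathbb EU_{ij}^2\;\mathbb EV_{ij}^2}\le\rho\Big(1-\frac1n\Big).$$

Thus $\rho\ge1/(n-1)$. □

### 6.5 Proof of Theorem 7

For the upper bound, put $\eta=\rho^2/36$ and $p=1+\rho/2$. Let $(R,\mu,\nu)$ be an $\eta$-window. Comparing Frobenius norms gives $\sum_{x,y}R(x,y)^2/(\mu(x)\nu(y))\le S$. Delete the pairs at which the density of $R$ with respect to $\mu\otimes\nu$ exceeds $M=2S/\eta$. The remaining measure $R_0$ has mass at least $\eta/2$.

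Maximize $R_0(f\otimes g)$ over $f,g\ge0$ with $\|f\|_{L^p(\mu)}=\|g\|_{L^p(\nu)}=1$. Constant functions show that the maximum $\Lambda$ is at least $\eta/2$. Wherever $f(x)>0$, the first order condition gives

$$\Lambda f(x)^{p-1}\mu(x)=\sum_yR_0(x,y)g(y)\le M\mu(x).\tag{10}$$

The same holds for $g$. So $f$ and $g$ are bounded by $N=(4S/\eta^2)^{2/\rho}$. The measure $Q=fgR_0/N^2$ is therefore at most $R$, and its mass is at least $\eta/(2N^2)$.

By (10), the normalized measure $Q/|Q|$ has marginals $f^p\mu$ and $g^p\nu$. Under this law, maximality says that

$$\mathbb E[F(x)G(y)]\le\|F\|_p\|G\|_p\quad\text{for all }F,G\ge0 .$$

Take $F=1+tu(x)$ and $G=1+tv(y)$, where $u$ and $v$ have mean zero and variance one. Comparing terms of order $t^2$ gives $\mathbb E[uv]\le p-1=\rho/2$.

Lemma 15 now gives residual correlation at most $\rho$. The number of states is at most

$$S\,(2N^2/\eta)^4\le(4S/\eta^2)^{18/\rho}\le(9S/\rho)^{72/\rho}.$$

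For the lower bounds, suppose that each view is uniform on $\{\pm1\}^n$ and that $\mathbb E[X_i^{(1)}X_i^{(2)}]\ge2\rho$ for every $i$. Let $H$ have $m$ states, each with residual correlation at most $\rho$, and put $z_\ell=\mathbb E[X^{(\ell)}\mid H]$. The coordinates within one view are independent, so

$$\log m\ge I(X^{(\ell)};H)\ge\sum_iI(X_i^{(\ell)};H)\ge\tfrac12\mathbb E\|z_\ell\|^2 .$$

Each conditional covariance of $X_i^{(1)}$ and $X_i^{(2)}$ is at most $\rho$. Hence $2\rho n\le\rho n+\mathbb E[z_1\cdot z_2]\le\rho n+2\log m$, that is,

$$\log m\ge\rho n/2.\tag{11}$$

For statement 2, take independent pairs of coordinates with correlation $2\rho$. Then $S=(1+4\rho^2)^n\le e^{4\rho^2n}$, and (11) gives $m\ge S^{1/(8\rho)}$.

For statement 3, put $d=\lfloor1/(4\rho^2)\rfloor$. With respect to the uniform measure on $\{\pm1\}^d\times\{\pm1\}^d$, consider the density

$$\tfrac12\big(1+x\cdot y/\sqrt d\big)^2 .$$

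It has uniform marginals and rank at most $(d+1)^2$, and it gives $\mathbb E[x_iy_i]=1/\sqrt d\ge2\rho$. Take $j$ independent copies, and put $k=(d+1)^{2j}$. Since $d\ge1/(8\rho^2)$ and $d+1\le\rho^{-2}$, inequality (11) gives

$$\log m\ge\frac{j}{16\rho}\ge\frac{\log k}{64\rho\log(1/\rho)}.\qquad\square$$

## 7 Discussion

The connection suggested by Foster et al. [2009] holds for every polynomially decaying spectrum. There is a finite hidden state whose residual correlation is bounded away from one in terms of the decay exponent alone, and it is predictive of all redundant targets. The stronger conclusion, that finite hidden states leave arbitrarily little correlation, is guaranteed precisely when the exponent is at least $1/2$.

We have not determined $r_2^*(s)$ for $s<1/2$, except at $s=1/4$. Theorems 4 and 5 make $1-2s$ a natural candidate. Proving this upper bound for all $s$ would need a different argument, because Lemma 13 is false for $2<\alpha<3$. To see this, split

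$$F=\begin{pmatrix}1&t&0\\t&0&t\\0&t&1\end{pmatrix}$$

into its upper left and lower right $2\times2$ blocks, which have the same operator norm $\sigma$. As $t\to0$, a direct expansion gives $\sum_i\sigma_i(F)^\alpha-2\sigma^\alpha=\alpha(\alpha-3)t^4+o(t^4)$.

Finally, our results concern the population distribution and unrestricted features. The exponent $C$ obtained from Lemma 9 is large near the thresholds. Finding these hidden states efficiently from a finite unlabeled sample remains open.
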